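\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\usepackage[round]{natbib}
\usepackage[parfill]{parskip}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tA}{\mathcal{A}}
\newcommand{\tF}{\mathcal{F}}
\newcommand{\tL}{\mathcal{L}}
\newcommand{\tM}{\mathcal{M}}
\newcommand{\tW}{\mathcal{W}}
\newcommand{\tZ}{\mathcal{Z}}
\newcommand{\Psgn}{\mathscr{P}_{\mathrm{sgn}}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\srank}{srank}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\MAE}{MAE}
\DeclareMathOperator{\err}{err}

\title{Beyond Monotone Links:\\ The Exact Sign Complexity of Tensor Index Models}
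\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how far the sign representable tensor model of Lee and Wang extends beyond monotone links. Let the signal be a continuous link $g$ applied entrywise to $m$ tensors, which are built from $r>m$ common factors and an intercept. We prove that the best sign-rank bound valid at all levels and in all dimensions is exactly $\binom{r+D}{r}$. Here $D$ is the least degree of polynomials that cut out the superlevel sets of $g$. Thus no representation, however irregular, saves even one dimension over expanding a polynomial into monomials. The formula holds for every tensor order and includes the case $D=\infty$. For instance, the average of two rank-$3$ logistic models has no dimension-free sign-rank bound. For Gaussian factors, any rank parameter below $\binom{r+D}{r}$ makes sign estimation inconsistent on an interval of levels. The proof shows that arbitrary low-rank sign representations become polynomial after suitable rescaling.
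\end{abstract}

\section{Introduction}

Multiway data are often nonlinear functions of a few latent factors, and the nonlinearity usually destroys low rank \citep{ganti}. Consider incomplete observations from the model
\[
\mathcal{Y}=\Theta+\mathcal{E},
\]
where $\Theta\in[-1,1]^{d_1\times\cdots\times d_K}$ is the signal and $\mathcal{E}$ is noise. \citet{lw} replace low rank by a weaker assumption. They call $\Theta$ \emph{$R$-sign representable}, written $\Theta\in\Psgn(R)$, if $\Theta-\pi$ has the sign pattern of a tensor of rank at most $R$ for every level $\pi\in[-1,1]$. Their estimator fits a rank-$R$ classifier at each level of a grid and averages the signs. Its error bound is a positive power of $d_{\max}R/|\Omega|$, where $|\Omega|$ is the number of observations. The scope of the theory therefore depends on the answers to two questions.
\begin{itemize}
\item Q1 [Range of the model]. Which links turn low-rank tensors into sign representable tensors, with $R$ independent of the dimension?
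\item Q2 [Cost of a link]. For such a link, what is the smallest valid $R$?
\end{itemize}

\subsection{Inadequacies of the known bounds}

A monotone function of a rank-$r$ tensor belongs to $\Psgn(r+1)$ \citep[Example~4]{lw}. Two simple models fall outside this statement.

The first is $\Theta=g(\tZ)$, where $\tZ$ has rank $r$ and the link $g$ crosses each level at most $D$ times. The sign of $\Theta-\pi$ is then the sign of a degree-$D$ polynomial in $\tZ$. Expanding the polynomial gives the bound $R\le\binom{r+D}{r}$. This is the classical polynomial lifting \citep{cover}, and it looks wasteful. The model has only $O(r)$ parameters per index. Moreover, when $\tZ$ is a max hypergraphon instead of a low-rank tensor, a link that takes each value at most $D$ times costs only $R\le 2D$ \citep[Proposition~4]{lw}.

The second is $\Theta=\frac12(\tanh\tZ_1+\tanh\tZ_2)$, the mean of a mixture of two logistic models for $\pm1$ data. The link is analytic and increasing in each argument, and each component is sign representable. Polynomial lifting gives no dimension-free bound here. That alone proves nothing, because a sign representation need not be polynomial. It may depend discontinuously on the factors, use widely separated scales, and change with the dimension.

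\subsection{Our contributions}

We answer both questions with one formula. For index models with $r$ common factors and a link of threshold degree $D$, the smallest valid $R$ equals $\binom{r+D}{r}$ (Theorem~\ref{thm:main}). For indices with unrelated factors and rank at least $3$, a finite $R$ exists if and only if $D<\infty$ (Theorem~\ref{thm:free}). So the first model above needs $R\sim r^D/D!$ when some level is crossed $D$ times, and the second admits no finite $R$. The obstruction is typical: it occurs with high probability for Gaussian factors and affects a constant fraction of the entries (Theorem~\ref{thm:random}).

The closest earlier results transfer lower bounds on polynomial degree to lower bounds on sign-rank. The spectral method of \citet{forster}, as extended by \citet{rs}, does this for Boolean functions that have a suitably smooth dual witness. \citet{bmt} used it to show that intersections of two majorities on $n$ bits have sign-rank $n^{\Omega(\log n)}$. \citet{bj} recently proved that the communication class $\mathsf{UPP}^{\mathsf{cc}}$ is not closed under intersection. These are asymptotic results about particular functions. Our theorem covers every continuous link, needs no dual witness, and gives the exact value at each fixed $r$. To our knowledge, the formula was previously known only for $D=1$, where it is the sign-rank of halfspaces.

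The method is also different. Existing lower bounds use shattering and counting \citep{amy}, margins and monochromatic rectangles \citep{hhptz}, or topology \citep{fhv}. We prove a regularity statement instead: from any sequence of rank-$R$ sign representations one can extract a space of polynomials of dimension at most $R$. The lower bound then becomes a question about divisibility. The argument uses compactness, so it does not bound the tensor dimension at which the extremal sign-rank first appears.

\subsection{Notation}

Following \citet{lw}, we set $\sgn(y)=1$ for $y\ge0$ and $\sgn(y)=-1$ for $y<0$. Functions act on tensors entrywise, and rank means CP rank. The sign-rank $\srank(\Theta)$ is the least rank of a tensor $\tZ$ with $\sgn\tZ=\sgn\Theta$. Our results are unchanged if $\tZ$ is required to have no zero entry. We write $\MAE(\Theta,\Theta')$ for the average of $|\Theta-\Theta'|$ over all entries, $|\cdot|$ for the Euclidean norm, and $S^{N-1}$ for the unit sphere of $\R^N$. Polynomials have real coefficients. The abbreviation a.e.\ refers to Lebesgue measure unless another measure is named. We put $\binom{r+\infty}{r}=\infty$.

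\section{Model and proof overview}

Fix an order $K\ge2$ and a link $g\colon\R^m\to[-1,1]$. The \emph{index model} $\tM(g,r)$ consists of all order-$K$ tensors, of any dimensions, of the form
\begin{equation}\label{eq:model}
\Theta=g(\tZ_1,\ldots,\tZ_m),\qquad
\tZ_j=\sum_{s=1}^r \bm a^{(1)}_s\otimes\cdots\otimes\bm a^{(K-1)}_s\otimes\bm w_{js}
+\bm 1\otimes\cdots\otimes\bm 1\otimes\bm b_j .
\end{equation}
The indices $\tZ_j$ share their factors in the first $K-1$ modes. They have their own loadings and intercepts in the last mode. For $m=1$, this is the single index model with an intercept. An equivalent description is
\begin{equation}\label{eq:affine}
\Theta(i_1,\ldots,i_K)=g\big(A_{i_K}(x)\big),\qquad x_s=\prod_{k<K}\bm a^{(k)}_s(i_k),
\end{equation}
where each $A_{i_K}\colon\R^r\to\R^m$ is an arbitrary affine map. We also consider the \emph{free index model} $\tM_{\rm free}(g,r)$, in which $\tZ_1,\ldots,\tZ_m$ are arbitrary tensors of rank at most $r$.

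We outline the lower bound for matrices. A rank-$R$ sign representation is an $R$-dimensional space of functions of the row variable $x$. Split this variable as $x=(t,z)\in\R^{r-m}\times\R^m$. The model is unchanged when we magnify a thin neighborhood of a plane $z=p+Qt$. We choose the magnification so that as many functions as possible remain linearly independent along the plane in the limit. Any further function must then be a linear combination of these along almost every plane. This functional equation forces polynomial dependence on $z$. Finally, a polynomial with the correct signs is divisible by the equation of the boundary of the level set, and a space containing all the required multiples has dimension at least $\binom{r+D}{r}$.

\section{Sign complexity of index models}

\subsection{Sign complexity and threshold degree}

\begin{defn}[Sign complexity]
The sign complexity of a family $\tM$ of tensors is
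\[
\SC(\tM)=\sup\{\srank(\Theta-\pi)\colon \Theta\in\tM,\ \pi\in[-1,1]\}.
\]
It is the least $R$ with $\tM\subset\Psgn(R)$, or $\infty$ if there is no such $R$.
\end{defn}

\begin{defn}[Threshold degree]
A polynomial $P$ \emph{conforms} to a Borel function $\sigma\colon\R^m\to\{-1,1\}$ if $\sigma P\ge0$ a.e. Let $\deg(\sigma)$ be the least degree of a nonzero conforming polynomial, or $\infty$ if none exists. The threshold degree of a link is
\[
D(g)=\sup_{\pi\in[-1,1]}\deg\big(\sgn(g-\pi)\big).
\]
\end{defn}

Call a polynomial \emph{reduced} if it is a nonzero constant times a product of pairwise non-proportional irreducible polynomials, each of which takes both signs. The next proposition is a standard consequence of real algebra. It makes the threshold degree easy to compute.

\begin{prop}[Minimal conforming polynomial]\label{prop:divide}
A nonzero polynomial of least degree conforming to $\sigma$ is reduced. A reduced polynomial $P$ conforming to $\sigma$ divides every polynomial conforming to $\sigma$. In particular, $\deg(\sigma)=\deg P$.
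\end{prop}

\subsection{The exact formula}

\begin{thm}[Sign complexity of index models]\label{thm:main}
Let $K\ge2$ and $r>m\ge1$. For every continuous nonconstant link $g\colon\R^m\to[-1,1]$,
\[
\SC\big(\tM(g,r)\big)=\binom{r+D(g)}{r}.
\]
\end{thm}

The sign complexity depends on the link only through its threshold degree, and it does not depend on the order $K$. The next result removes the common factors and the intercept.

\begin{thm}[Free indices]\label{thm:free}
Let $K\ge2$, let $g\colon\R^m\to[-1,1]$ be continuous and nonconstant, and put $D=D(g)$.
\begin{enumerate}
\item[(a)] For every $r\ge3$, the sign complexity of $\tM_{\rm free}(g,r)$ is finite if and only if $D<\infty$.
\item[(b)] If $D<\infty$ and $r\ge m+2$, then
\[
\binom{r-1+D}{D}\le\SC\big(\tM_{\rm free}(g,r)\big)\le\binom{mr+D}{D}.
\]
\end{enumerate}
\end{thm}

We now apply the two theorems to some common links.

\begin{example}[Single index models]
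Let $m=1$, and let $g$ consist of finitely many strictly monotone pieces. By Proposition~\ref{prop:divide}, $D=D(g)$ is the largest number of sign changes of $g-\pi$. A monotone link has sign complexity $r+1$ in Theorem~\ref{thm:main}. A unimodal link such as $\exp(-w^2)$ has sign complexity exactly $(r+1)(r+2)/2$. Without an intercept, Theorem~\ref{thm:free} gives $(1+o(1))\,r^D/D!$ as $r\to\infty$ with $D$ fixed.
\end{example}

\begin{example}[Interactions]
For $g(w)=\tanh(w_1\cdots w_m)$, every level has degree at most $m$. At level $0$, the reduced polynomial $w_1\cdots w_m$ conforms. Hence $D(g)=m$.
\end{example}

\begin{example}[Convex level sets]
Let $m\ge2$ and $g(w)=\exp(-\sum_jw_j^{2q})$ for an integer $q\ge1$. For $c>0$, the polynomial $c-\sum_jw_j^{2q}$ takes both signs. It is irreducible, since it defines a smooth complex projective hypersurface. Hence $D(g)=2q$, although every superlevel set is convex. The sign complexity thus cannot be read off from the number of crossings along lines.
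\end{example}

\begin{example}[Mixtures of logistic models]
Let $g(w)=\frac12(\tanh w_1+\tanh w_2)$ and $\pi=\frac12$. A conforming polynomial $P$ vanishes on the curve $w_2=\psi(w_1):=\tanh^{-1}(1-\tanh w_1)$, $w_1>0$. The function $\psi$ is positive and decays exponentially. If $P\ne0$, write $P=w_2^jP_1$ with $P_1(\cdot,0)\ne0$. Then $0=P_1(w_1,\psi(w_1))=P_1(w_1,0)+o(1)$ as $w_1\to\infty$, which is impossible. So $D(g)=\infty$, and mixtures of two rank-$3$ logistic models lie in no fixed $\Psgn(R)$.
\end{example}

\begin{example}[Maxima]
Let $g(w)=\tanh\max(w_1,w_2)$ and $\pi=0$. Write a nonzero conforming polynomial as $w_1^jP_1$ with $P_1(0,\cdot)\ne0$. The sign changes across $w_1=0$ when $w_2<0$, but not when $w_2>0$. So $j$ is both odd and even, and $D(g)=\infty$; this observation goes back to \citet{mp}. For this link, Theorem~\ref{thm:free}(a) implies that bounded sign-rank is not preserved by unions, or equivalently by intersections, a question raised by \citet{hhptz}. It also shows that the max hypergraphon of \citet[Example~5]{lw}, whose indices have rank one, does not extend to indices of rank three. Conversely, that example shows that some condition on the indices is needed in our theorems.
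\end{example}

\section{Consequences for tensor completion via sign series}

The estimator of \citet{lw} has the form
\begin{equation}\label{eq:est}
\hat\Theta=\frac1{2H+1}\sum_{\pi\in\{-1,\ldots,-1/H,0,1/H,\ldots,1\}}\sgn\hat\tZ_\pi,\qquad\rank(\hat\tZ_\pi)\le R.
\end{equation}
Their Theorems~2 and~3 assume $\Theta\in\Psgn(R)$. By Theorem~\ref{thm:main}, this assumption covers $\tM(g,r)$ only if $R\ge\binom{r+D(g)}{r}$. Their bounds are then informative only when $|\Omega|\gg d_{\max}\binom{r+D(g)}{r}$, whereas the model has $O(d_{\max}r(K+m))$ parameters. For a single index with $r=10$, links with one, two and four crossings require $R=11$, $66$ and $1001$, respectively.

One might hope that a smaller $R$ fails only for contrived factors, or only on a vanishing fraction of the entries. The next theorem excludes both possibilities.

\begin{thm}[Error floor below the critical rank]\label{thm:random}
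Under the conditions of Theorem~\ref{thm:main}, fix an integer $1\le R<\binom{r+D(g)}{r}$. Generate $\Theta$ from \eqref{eq:model} with all dimensions equal to $d$, and with independent standard normal entries in all factors, loadings and intercepts. There exist levels $\pi_-<\pi_+$ and a constant $c>0$, independent of $d$, such that the following hold with probability at least $1-e^{-cd}$ for all large $d$.
\begin{enumerate}
\item[(a)] For every $\pi\in[\pi_-,\pi_+]$ and every tensor $\tZ$ of rank at most $R$,
\[
\MAE\big(\sgn\tZ,\sgn(\Theta-\pi)\big)\ge c.
\]
\item[(b)] Let $\phi$ be the continuous function that equals $-1$ below $\pi_-$, equals $1$ above $\pi_+$, and is linear in between. Every tensor of the form \eqref{eq:est}, for any $H$, satisfies $\MAE(\hat\Theta,\phi(\Theta))\ge c$.
\end{enumerate}
\end{thm}

The signal $\phi(\Theta)$ belongs to $\tM(\phi\circ g,r)$, and $D(\phi\circ g)\le D(g)$. Both bounds are approximation errors. They hold for any sample size, any loss function and any optimization algorithm. They concern the sign series representation, and they do not limit estimators of other forms.

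\section{Additional results and proofs}

Section~\ref{sec:planes} gives two analytic lemmas. Section~\ref{sec:limits} uses them to extract polynomials from low-rank representations. Section~\ref{sec:count} contains the dimension count, and Section~\ref{sec:proofs} proves the results stated above.

Fix integers $l,m\ge1$. Put $T=[0,1]^l$ and $X=T\times\R^m$, with points $x=(t,z)$. Let $\mu$ be the product of Lebesgue measure on $T$ and the standard Gaussian measure on $\R^m$. Convergence in measure refers to $\mu$. A pair $(p,Q)\in\R^m\times\R^{m\times l}$ describes the plane $\{(t,p+Qt)\colon t\in T\}$. For each $Q$, the map $(t,p)\mapsto(t,p+Qt)$ preserves Lebesgue measure on $X$. A probability measure $\nu$ on $T\times S^{N-1}$ is \emph{admissible} if its first marginal is Lebesgue measure and $\int uu^\top\,\nu(dt,du)$ is positive definite.

\subsection{Two lemmas on planes}\label{sec:planes}

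The first lemma combines the velocity averaging estimate of \citet{glps} with the fact that an indicator function in $H^{1/2}$ is constant \citep[see][]{brezis}. We include the proof.

\begin{lem}[Persistence of a gap]\label{lem:gap}
Let $\iota\colon X\to[0,1]$ be Borel, let $c>0$, and put $I_Q(p)=\int_T\iota(t,p+Qt)\,dt$. Suppose that for every $Q$ we have $I_Q(p)\notin(0,c)$ for a.e.\ $p$. Then $\int\iota\,d\mu\notin(0,c)$.
\end{lem}

\begin{proof}
For an integer $M$, let $\iota^M=\iota\,\bm 1\{|z|\le M\}$, and define $I^M_Q$ accordingly. Taking Fourier transforms in $z$ and $p$ gives
\[
\widehat{I^M_Q}(\xi)=\int_T\widehat{\iota^M}(t,\xi)\,e^{i\langle Q^\top\xi,\,t\rangle}\,dt .
\]
Let $Q$ have independent standard normal entries. The density of $Q^\top\xi$ is at most $|\xi|^{-l}$. Use Plancherel's identity in $t$ when $|\xi|\ge1$, and the Cauchy--Schwarz inequality when $|\xi|<1$. In both cases,
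\[
|\xi|\;\mathbb{E}_Q\big|\widehat{I^M_Q}(\xi)\big|^2\le C_l\int_T\big|\widehat{\iota^M}(t,\xi)\big|^2dt .
\]
The right side is integrable in $\xi$. Hence a.e.\ $Q$ satisfies $\int|\xi|\,|\widehat{I^M_Q}(\xi)|^2d\xi<\infty$ for all $M$. Fix such a $Q$. Since $|e^{i\langle\xi,v\rangle}-1|^2/|v|\le\min(2|\xi|,|\xi|^2|v|)$, dominated convergence gives
\[
\|I^M_Q(\cdot+v)-I^M_Q\|_{L^2}^2=o(|v|)\qquad\text{as }v\to0.
\]
On any given ball, $I_Q=I_Q^M$ for large $M$. Let $\chi=\bm 1\{I_Q>0\}$. By the hypothesis, $c^2|\chi(\cdot+v)-\chi|\le|I_Q(\cdot+v)-I_Q|^2$ a.e. So $\int_B|\chi(\cdot+v)-\chi|=o(|v|)$ for every ball $B$. Now fix $v$ and divide it into $j$ equal steps. For a larger ball $B'$ independent of $j$,
\[
\int_B|\chi(\cdot+v)-\chi|\le j\int_{B'}|\chi(\cdot+v/j)-\chi|\longrightarrow0\qquad\text{as }j\to\infty.
\]
Thus $\chi$ is invariant under all translations, and it is a.e.\ constant.

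Suppose $\int\iota\,d\mu>0$. Then $\int I_Q(p)\,dp=\int_X\iota\,dx>0$, so $\chi=1$ and $I_Q\ge c$ a.e. Writing $\gamma$ for the standard Gaussian density, we obtain
\[
c\le\int I_Q(p)\gamma(p)\,dp=\int_X\iota(t,z)\,\gamma(z-Qt)\,dt\,dz .
\]
This holds for a.e.\ $Q$. Letting $Q\to0$ through such matrices gives $\int\iota\,d\mu\ge c$.
\end{proof}

The second lemma uses the differencing argument familiar from the Darmois--Skitovich theorem \citep{klr}.

\begin{lem}[A functional equation]\label{lem:poly}
Let $\nu$ be admissible on $T\times S^{N-1}$. Let $h(z)$ and $L(p,Q)$ be Borel maps into $\R^N$ such that
\begin{equation}\label{eq:fe}
\langle h(p+Qt),u\rangle=\langle L(p,Q),u\rangle\qquad\text{for a.e.\ }(p,Q)\text{ and }\nu\text{-a.e.\ }(t,u).
\end{equation}
Then $h$ agrees a.e.\ with a polynomial map.
\end{lem}

\begin{proof}
By Fubini's theorem, there is a set $E$ of full $\nu$-measure such that each $(t,u)\in E$ satisfies the identity for a.e.\ $(p,Q)$. By admissibility, we can choose $(t_1,u_1),\ldots,(t_N,u_N)\in E$ such that the $u_i$ form a basis. Take any $(t_0,u_0)\in E$ with $t_0\notin\{t_1,\ldots,t_N\}$. Write $u_0=\sum_ic_iu_i$ and $F_i=\langle h,u_i\rangle$. Then
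\[
F_0(p+Qt_0)=\sum_{i=1}^Nc_iF_i(p+Qt_i)\qquad\text{for a.e.\ }(p,Q).
\]
Given $v_1,\ldots,v_N\in\R^m$, choose $(p_i,Q_i)$ with $p_i+Q_it_i=0$ and $p_i+Q_it_0=v_i$. A finite difference in the direction $(p_i,Q_i)$ annihilates the $i$-th term on the right. Applying all $N$ differences gives
\begin{equation}\label{eq:diff}
\Delta_{v_1}\cdots\Delta_{v_N}F_0=0\quad\text{a.e.},\qquad\text{where }\Delta_vF=F(\cdot+v)-F.
\end{equation}

We claim that $F_0$ is essentially bounded on each ball $B_a=\{|z|\le a\}$. Choose $C$ such that $\{|F_0|>C\}\cap B_{a+N}$ has volume less than $\mathrm{vol}(B_1)/N$. For each $z\in B_a$, a set of $v\in B_1$ of positive volume satisfies $|F_0(z+jv)|\le C$ for all $j=1,\ldots,N$. For a.e.\ $z$, equation \eqref{eq:diff} gives $\Delta_v^NF_0(z)=0$ for a.e.\ $v$. Hence $|F_0(z)|\le2^NC$, which proves the claim.

So $F_0$ defines a distribution, and by \eqref{eq:diff} all its derivatives of order $N$ vanish. It is therefore a polynomial. The allowed pairs $(t_0,u_0)$ have full $\nu$-measure, so the corresponding vectors $u_0$ span $\R^N$. Hence $h$ is a polynomial map.
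\end{proof}

\subsection{Polynomial limits of low-rank representations}\label{sec:limits}

We use the fundamental theorem on Young measures \citep{ball} in the following form. Let $Y$ be a compact metric space, and let $y_n\colon X\to Y$ be Borel maps. Then there are a subsequence and a Borel family $(\rho_x)_{x\in X}$ of probability measures on $Y$ such that
\begin{equation}\label{eq:young}
\int_X\varphi(x,y_n(x))\,dx\longrightarrow\int_X\int_Y\varphi(x,y)\,\rho_x(dy)\,dx .
\end{equation}
This holds for every $\varphi$ that is Borel in $x$, is continuous in $y$, and satisfies $\int_X\sup_y|\varphi(x,y)|\,dx<\infty$. We say that the subsequence \emph{generates} $(\rho_x)$.

Let $\tW$ be a nonempty set of invertible $m\times m$ matrices that is closed under multiplication by positive scalars. Let $\tA$ be the set of affine maps
\[
A(t,z)=Wz+Qt+b,\qquad W\in\tW,\quad Q\in\R^{m\times l},\quad b\in\R^m.
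\]

\begin{prop}[Polynomial limits]\label{prop:limit}
Let $\sigma\colon\R^m\to\{-1,1\}$ be Borel, with $\{\sigma=-1\}$ of positive measure. Suppose that every finite matrix $(\sigma(A_j(x_i)))_{ij}$ has sign-rank at most $R$, where $x_i\in X$ and each $A_j$ is constant or belongs to $\tA$. Then there exist an integer $N$, an admissible measure $\nu$ on $T\times S^{N-1}$, and a linear space $\tF$ of polynomial maps $\R^m\to\R^N$ with $\dim\tF\le R$, such that the following holds. For every $A\in\tA$, some nonzero $h\in\tF$ satisfies
\begin{equation}\label{eq:weak}
\sigma(A(t,z))\,\langle h(z),u\rangle\ge0\qquad\text{for }\nu\text{-a.e.\ }(t,u)\text{ and a.e.\ }z.
\end{equation}
\end{prop}

\begin{proof}
\emph{Step 1: representing sequences and frames.}
For a linear space $U$ of Borel functions on $X$, put
\[
\err(U,A)=\inf_{f\in U}\mu\{\sgn f\ne\sigma\circ A\}.
\]
Call a sequence $(U_n)$ \emph{representing} if $\dim U_n\le R$ and $\err(U_n,A)\to0$ for every $A\in\tA$. Since $L^1(\mu)$ is separable, we can fix $A_1,A_2,\ldots\in\tA$ such that the functions $\sigma\circ A_i$ are dense in $\{\sigma\circ A\colon A\in\tA\}$. It suffices to check the convergence for these $A_i$.

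A representing sequence remains representing if we pass to a subsequence, or multiply each $U_n$ by a positive Borel function. It also remains representing after composition with a fixed map $\Phi(t,z)=(t,p+Qt+\delta z)$, $\delta>0$. Indeed, $A\circ\Phi^{-1}\in\tA$ for $A\in\tA$, and the image of $\mu$ under $\Phi$ is absolutely continuous with respect to $\mu$.

An \emph{$N$-frame} of a representing sequence is a sequence of maps $u_n\colon X\to S^{N-1}$ with two properties:
\begin{itemize}
\item all coordinates of $u_n$ belong to $U_n$;
\item $(u_n)$ generates a family $(\nu_t)$ that does not depend on $z$, and $\nu=dt\,\nu_t(du)$ is admissible.
\end{itemize}
For an $N$-frame, the matrix $\int u_nu_n^\top d\mu$ is positive definite for large $n$. Hence $N\le R$.

Some representing sequence has a $1$-frame. To see this, let $A_0$ be a constant map with $\sigma\circ A_0=-1$. The vector $(\sigma(A_j(x)))_{0\le j\le n}$ takes finitely many values as $x$ varies. Choose one point $x$ for each value, and apply the hypothesis to the resulting matrix. We obtain a Borel map $a\colon X\to\R^R$ with finitely many values, and vectors $b_0,\ldots,b_n$, such that $\sgn\langle a(x),b_j\rangle=\sigma(A_j(x))$ for all $x$ and $j$. In particular, $\langle a,b_0\rangle<0$ everywhere. The spaces
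\[
U_n=\big\{\langle a(\cdot),b\rangle/|\langle a(\cdot),b_0\rangle|\colon b\in\R^R\big\}
\]
form a representing sequence and contain the constants. So $u_n\equiv1$ is a $1$-frame.

From now on, let $N$ be the \emph{largest} integer for which some representing sequence has an $N$-frame. Fix such a sequence $(U_n)$, with frame $(u_n)$ and measure $\nu$. Put $\Sigma=\int uu^\top d\nu$, and let $c>0$ be its smallest eigenvalue.

\emph{Step 2: one more function cannot be independent along planes.}
Let $(U'_n)$ be any representing sequence. Suppose that $v_n\colon X\to S^{N}$ has all $N+1$ coordinates in $U_n'$, and that $(v_n)$ generates $(\tau_x)$. Put $\tau^{p,Q}=dt\,\tau_{t,p+Qt}(dv)$. We claim that
\begin{equation}\label{eq:singular}
\text{for every $Q$ and a.e.\ $p$, the matrix }\int vv^\top d\tau^{p,Q}\text{ is singular.}
\end{equation}

Suppose this fails for some $Q$. For $\varphi$ in a countable dense subset of $C(T\times S^N)$, define the bounded Borel function $G_\varphi(p)=\int\varphi\,d\tau^{p,Q}$. Choose a point $p$ that is a Lebesgue point of every $G_\varphi$ and at which $\tau^{p,Q}$ is admissible. Put $\Phi_j(t,z)=(t,p+Qt+z/j)$. For each box $B\subset\R^m$ with rational corners, a change of variables in \eqref{eq:young} gives
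\[
\lim_{n\to\infty}\int_{T\times B}\varphi\big(t,v_n(\Phi_j(t,z))\big)\,dt\,dz=\int_BG_\varphi(p+z/j)\,dz .
\]
As $j\to\infty$, the right side tends to $\mathrm{vol}(B)\,G_\varphi(p)$.

Enumerate the pairs $(\varphi,B)$. Choose $n_j$ so large that the first $j$ of these integrals are within $1/j$ of their limits in $n$, and that $\err(U'_{n_j}\circ\Phi_j,A_i)<1/j$ for all $i\le j$. Then $(U'_{n_j}\circ\Phi_j)_j$ is representing. A subsequence of $(v_{n_j}\circ\Phi_j)_j$ generates some family, and the limits above identify it as $(t,z)\mapsto\tau_{t,p+Qt}$. This family does not depend on $z$. We have constructed an $(N+1)$-frame, contrary to the choice of $N$. This proves \eqref{eq:singular}.

\emph{Step 3: normalized functions have polynomial limits.}
Let $f_n\in U_n$ satisfy $\mu\{|f_n|>1\}\le\varepsilon$ for a fixed $\varepsilon<c$. We claim that there is a polynomial map $h$ such that, along a subsequence,
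\begin{equation}\label{eq:conv}
f_n(t,z)-\langle h(z),u_n(t,z)\rangle\longrightarrow0\quad\text{in measure.}
\end{equation}

Pass to a subsequence along which $(u_n,f_n)$ generates a family $(\rho_x)$ on the compact space $S^{N-1}\times[-\infty,\infty]$, with coordinates $(u,f)$. The $u$-marginal of $\rho_{t,z}$ is $\nu_t$ for a.e.\ $(t,z)$. Put $\rho^{p,Q}=dt\,\rho_{t,p+Qt}(du,df)$. For every $Q$ and a.e.\ $p$, the $(t,u)$-marginal of $\rho^{p,Q}$ is $\nu$.

The map $v(u,f)=(u,f)/\sqrt{1+f^2}$ extends continuously by $v(u,\pm\infty)=(0,\pm1)$. Apply Step~2 to $v_n=v(u_n,f_n)$ and $U_n'=U_n/\sqrt{1+f_n^2}$. For every $Q$ and a.e.\ $p$, we obtain a unit vector $(\xi,\eta)\in\R^N\times\R$ such that
\begin{equation}\label{eq:relation}
\langle(\xi,\eta),v(u,f)\rangle=0\qquad\rho^{p,Q}\text{-almost surely.}
\end{equation}

We first show that $f$ is finite. Put $\iota(x)=\rho_x\{|f|=\infty\}$, so that $I_Q(p)=\rho^{p,Q}\{|f|=\infty\}$ in the notation of Lemma~\ref{lem:gap}. If $I_Q(p)>0$, then \eqref{eq:relation} forces $\eta=0$. In that case $\langle\xi,u\rangle=0$ almost surely on $\{|f|<\infty\}$, and so
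\[
c\le\int\langle\xi,u\rangle^2d\nu\le I_Q(p).
\]
Thus Lemma~\ref{lem:gap} applies. Next, apply \eqref{eq:young}, weighted by the density of $\mu$, to a continuous function of $f$ with values in $[0,1]$ that vanishes on $[-1,1]$ and equals $1$ at $\pm\infty$. This gives $\int\iota\,d\mu\le\varepsilon<c$. Hence $\iota=0$ a.e.

Since $f$ is finite and $\Sigma$ is nonsingular, we must have $\eta\ne0$ in \eqref{eq:relation}. So for every $Q$ and a.e.\ $p$, there is a vector $L(p,Q)$ with
\[
f=\langle L(p,Q),u\rangle\qquad\rho^{p,Q}\text{-almost surely.}
\]
It is given by $L(p,Q)=\Sigma^{-1}\int fu\,d\rho^{p,Q}$. Setting $L=0$ where this integral does not converge absolutely makes $L$ a Borel map. Put $h(z)=L(z,0)$. The case $Q=0$ shows that, for a.e.\ $(t,z)$,
\begin{equation}\label{eq:graph}
f=\langle h(z),u\rangle\qquad\rho_{t,z}\text{-almost surely.}
\end{equation}
Comparing the last two displays at $z=p+Qt$ gives \eqref{eq:fe}. By Lemma~\ref{lem:poly}, we may take $h$ to be a polynomial map. Finally, apply \eqref{eq:young} to $\min\{1,|f-\langle h(z),u\rangle|\}$, weighted by the density of $\mu$. By \eqref{eq:graph} the limit is zero, which proves \eqref{eq:conv}.

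\emph{Step 4: the space of limits.}
Let $\tF$ be the set of polynomial maps $h$ for which some $f_n\in U_n$ satisfy \eqref{eq:conv} along the whole sequence. It is a linear space, and we claim that $\dim\tF\le R$. Take $h_0,\ldots,h_R\in\tF$, with corresponding functions $f_{n,0},\ldots,f_{n,R}$. There are unit vectors $\beta_n\in\R^{R+1}$ with $\sum_i\beta_{n,i}f_{n,i}=0$. Along a subsequence, $\beta_n\to\beta\ne0$. The map $h=\sum_i\beta_ih_i$ then satisfies $\langle h,u_n\rangle\to0$ in measure. By \eqref{eq:young}, $\langle h(z),u\rangle=0$ for a.e.\ $z$ and $\nu$-a.e.\ $(t,u)$. Since $\Sigma$ is nonsingular, $h=0$. This proves the claim.

Passing to a subsequence preserves the frame and can only enlarge $\tF$. Replace $(U_n)$ by a subsequence for which $\dim\tF$ is largest. Then every polynomial map that satisfies \eqref{eq:conv} along a further subsequence already belongs to $\tF$.

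Now fix $A\in\tA$, and choose $f_n\in U_n$ with $\mu\{\sgn f_n\ne\sigma\circ A\}\to0$. Take
\[
0<\varepsilon<\min\big(c,\ \mu\{\sigma\circ A=-1\}\big).
\]
For large $n$ we have $\mu\{f_n\ne0\}>\varepsilon$. Dividing $f_n$ by an upper $\varepsilon$-quantile of $|f_n|$, which is positive, we may assume that
\[
\mu\{|f_n|>1\}\le\varepsilon\le\mu\{|f_n|\ge1\}.
\]
Step~3 gives $h\in\tF$ satisfying \eqref{eq:conv} along a subsequence. The second inequality shows that $h\ne0$. The negative part of $(\sigma\circ A)\langle h,u_n\rangle$ tends to zero in measure along this subsequence, so \eqref{eq:young} gives \eqref{eq:weak}.
\end{proof}

\subsection{A dimension count}\label{sec:count}

\begin{lem}[Spaces with many divisors]\label{lem:count}
Let $P$ be a polynomial of degree $D\ge1$ on $\R^m$, and let $V$ be a finite-dimensional space of polynomials on $\R^r$. Suppose that $P\circ A$ divides a nonzero element of $V$ for a dense set of affine maps $A\colon\R^r\to\R^m$. Then $\dim V\ge\binom{r+D}{r}$.
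\end{lem}

\begin{proof}
Let $M$ bound the degrees in $V$. Call a polynomial a \emph{divisor} if it divides a nonzero element of $V$. A nonzero limit $q$ of divisors $q_j$ is a divisor. Indeed, choose polynomials $G_j$ of degree at most $M$ and of unit coefficient norm with $q_jG_j\in V$, and pass to a convergent subsequence.

It follows that $P\circ A$ is a divisor for every affine $A$ with $P\circ A\ne0$. Choose $v\in\R^m$ at which the leading homogeneous part $P_D$ of $P$ is nonzero. For any nonzero affine function $\ell$ on $\R^r$,
\[
\lambda^{-D}P(\lambda\,\ell(x)\,v)\longrightarrow P_D(v)\,\ell(x)^D\qquad\text{as }\lambda\to\infty.
\]
So $\ell^D$ is a divisor.

For $\theta=(\theta_0,\ldots,\theta_{r-1})\in\R^r$, put $\ell_\theta=x_r+\theta_0+\theta_1x_1+\cdots+\theta_{r-1}x_{r-1}$. Let $\kappa$ be the largest integer such that $\ell_\theta^\kappa$ is a divisor for every $\theta$. Then $D\le\kappa\le M$. The set $O$ of parameters $\theta$ for which $\ell_\theta^{\kappa+1}$ is not a divisor is open and nonempty.

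Consider the linear map $G\mapsto\ell_\theta^\kappa G\bmod V$ on polynomials of degree at most $M$. It depends polynomially on $\theta$, and its kernel is nonzero. Choose $\theta^*$ to maximize its rank over $O$. The rank is constant near $\theta^*$, so the kernel contains a nonzero element $G_\theta$ that depends smoothly on $\theta$ near $\theta^*$. Then $F_\theta=\ell_\theta^\kappa G_\theta$ lies in $V$, and so do all its derivatives in $\theta$. Write $\ell=\ell_{\theta^*}$ and $G=G_{\theta^*}$. Since $\theta^*\in O$, the polynomial $\ell$ does not divide $G$.

Let $\beta=(\beta_0,\ldots,\beta_{r-1})$ be a multi-index of order $j\le\kappa$. The Leibniz rule gives
\[
\partial_\theta^\beta F_\theta\big|_{\theta=\theta^*}\equiv\frac{\kappa!}{(\kappa-j)!}\,x_1^{\beta_1}\cdots x_{r-1}^{\beta_{r-1}}\,\ell^{\kappa-j}G\pmod{\ell^{\kappa-j+1}}.
\]
These derivatives are linearly independent. Suppose that a nontrivial combination vanishes, and let $j$ be the highest order that occurs in it. Distinct multi-indices of order $j$ give distinct monomials above. Hence $\ell$ divides $qG$ for some nonzero polynomial $q$ in $x_1,\ldots,x_{r-1}$. This is impossible, because $\ell$ is prime and divides neither factor. There are $\binom{r+\kappa}{r}\ge\binom{r+D}{r}$ such multi-indices, which proves the lemma.
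\end{proof}

\subsection{Proofs}\label{sec:proofs}

\subsubsection{Proof of Proposition~\ref{prop:divide}}

\begin{proof}
Suppose a nonzero conforming polynomial has a nonconstant factor that never changes sign, such as a square. Removing this factor, and adjusting the overall sign, gives a conforming polynomial of lower degree. This proves the first statement.

For the second statement, we use the sign-change criterion \citep[Theorem~4.5.1]{bcr}: an irreducible polynomial that takes both signs divides every polynomial vanishing on its real zero set. Let $P$ be reduced, let $P$ and $F$ conform to $\sigma$, and write $P=qP_1$ with $q$ irreducible. The product $PF$ is nonnegative a.e., and hence everywhere. At a real zero of $q$ it attains its minimum, so its gradient $P_1F\,\nabla q$ vanishes there. Choose $i$ with $\partial_iq\ne0$. By the criterion, $q$ divides $P_1F\,\partial_iq$. It divides neither $P_1$ nor $\partial_iq$, so it divides $F$. The irreducible factors of $P$ are distinct, and therefore $P$ divides $F$.
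\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
\emph{Upper bound.} Assume $D(g)<\infty$, and fix $\Theta\in\tM(g,r)$ and a level $\pi$. If no entry is below $\pi$, the sign-rank is at most $1$. Otherwise, choose $\pi'$ strictly between $\pi$ and the largest entry below $\pi$. Let $P$ be a nonzero polynomial of degree at most $D(g)$ that conforms to $\sgn(g-\pi')$.

The vector $(\tZ_1,\ldots,\tZ_m)$ takes finitely many values $w$. By continuity, $\sgn(g-\pi')$ equals $\sgn(g(w)-\pi)$ in a neighborhood of each of them. So for a.e.\ small $v$, all the numbers $P(w+v)$ are nonzero and have these signs. By \eqref{eq:affine}, the tensor with entries $P(A_{i_K}(x)+v)$ is a combination of the $\binom{r+D(g)}{r}$ monomials in $x$ of degree at most $D(g)$, with coefficients that depend only on $i_K$. Each term has rank at most one.

\emph{Lower bound.} Suppose $\SC(\tM(g,r))\le R<\infty$. Fix a level $\pi$ such that $\sigma=\sgn(g-\pi)$ has $\deg(\sigma)\ge1$. Such levels exist because $g$ is continuous and nonconstant. It suffices to show that $D:=\deg(\sigma)$ is finite and that $R\ge\binom{r+D}{r}$.

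Take $l=r-m$, and let $\tW$ consist of all invertible matrices. Every finite matrix $(g(A_j(x_i)))_{ij}$ with affine $A_j$ is a slice of a tensor in $\tM(g,r)$: take all factors in modes $2,\ldots,K-1$ equal to $\bm 1$. Passing to a slice does not increase the sign-rank. Also, $\{\sigma=-1\}$ has positive measure because $D\ge1$. So Proposition~\ref{prop:limit} applies and gives $N$, $\nu$ and $\tF$.

Let $A(t,z)=Wz+Qt+b$ belong to $\tA$, and let $h\in\tF$ be a nonzero map satisfying \eqref{eq:weak}. For $\nu$-a.e.\ $(t,u)$, the polynomial
\begin{equation}\label{eq:conform}
w\longmapsto\big\langle h\big(W^{-1}(w-Qt-b)\big),u\big\rangle
\end{equation}
conforms to $\sigma$. By admissibility, it is nonzero for a set of $(t,u)$ of positive measure. Hence $D<\infty$. Let $P$ be a conforming polynomial of degree $D$. By Proposition~\ref{prop:divide}, $P$ divides \eqref{eq:conform} for $\nu$-a.e.\ $(t,u)$.

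Let $\tL$ be the space of real Borel functions of $(t,u)$, modulo $\nu$-null sets. The coefficients of a quotient by $P$ are linear functions of the coefficients of the dividend. Substituting $w=A(t,z)$ back therefore gives
\begin{equation}\label{eq:factor}
\langle h(z),u\rangle=P(A(t,z))\,G\qquad\text{for some }G\in\tL[z].
\end{equation}

It remains to eliminate the variable $u$. A nonzero polynomial in $t$ is nonzero $\nu$-a.e., so $\tL$ is a vector space over the field $\R(t)$ of rational functions. By admissibility, the coordinate functions $u_1,\ldots,u_N\in\tL$ are linearly independent over $\R$. Choose a basis $e_1,\ldots,e_J$ of their span over $\R(t)$, scaled so that $u_i=\sum_jc_{ij}(t)e_j$ with polynomials $c_{ij}$. Let $M$ exceed the degrees of all $c_{ij}$. Take an $\R(t)$-linear map $\Lambda\colon\tL\to\R(t)$ with $\Lambda e_j=t_1^{jM}$. The polynomials $\lambda_i=\Lambda u_i=\sum_jc_{ij}t_1^{jM}$ are linearly independent over $\R$, because different values of $j$ contribute different powers of $t_1$. Define
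\[
V=\Big\{\sum_{i=1}^Nh_i(z)\lambda_i(t)\colon (h_1,\ldots,h_N)\in\tF\Big\}\subset\R[t,z].
\]
This space does not depend on $A$, and $\dim V=\dim\tF\le R$.

Apply $\Lambda$ to the coefficients in \eqref{eq:factor}. We find that $P\circ A$ divides a nonzero element of $V$ in the ring $\R(t)[z]$. As a polynomial in $z$, $P\circ A$ has leading part $P_D(Wz)$, which is nonzero and free of $t$. So $P\circ A$ has no nonconstant factor in $\R[t]$. By Gauss's lemma, the divisibility holds in $\R[t,z]$. The set $\tA$ is dense among all affine maps $\R^r\to\R^m$, and Lemma~\ref{lem:count} gives $R\ge\dim V\ge\binom{r+D}{r}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:free}}

\begin{proof}
Suppose $D<\infty$. As in the previous proof, each sign tensor is the sign of a polynomial of degree at most $D$ in $\tZ_1,\ldots,\tZ_m$. This is a polynomial in at most $mr$ rank-one tensors, so its rank is at most $\binom{mr+D}{D}$. The lower bound in (b) follows from Theorem~\ref{thm:main} and the inclusion $\tM(g,r-1)\subset\tM_{\rm free}(g,r)$.

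For the remaining direction of (a), suppose $\SC(\tM_{\rm free}(g,3))\le R<\infty$. Fix a level with $\deg(\sigma)\ge1$, where $\sigma=\sgn(g-\pi)$. Take $l=1$ and $\tW=\{\lambda I\colon\lambda>0\}$. The $j$-th coordinate of a map in $\tA$, or of a constant map, is a linear combination of $z_j$, $t$ and $1$. So each index matrix has rank at most $3$, and Proposition~\ref{prop:limit} applies. As before, \eqref{eq:conform} gives a nonzero conforming polynomial.

We need a bound on its degree that does not depend on the level. The map $h$ in \eqref{eq:weak} was obtained from Lemma~\ref{lem:poly}, whose proof shows that all derivatives of $h$ of order $N$ vanish. Step~1 of Proposition~\ref{prop:limit} shows that $N\le R$. Hence $\deg(\sigma)<R$ at every such level, and $D(g)<\infty$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:random}}

\begin{proof}
By Theorem~\ref{thm:main} with $K=2$, there are points $x_1,\ldots,x_J\in\R^r$, affine maps $A_1,\ldots,A_J$ and a level $\pi_0$ such that the matrix
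\[
S_{ij}=\sgn\big(g(A_j(x_i))-\pi_0\big)
\]
has sign-rank greater than $R$. Since $R\ge1$, some value $g(A_j(x_i))$ is below $\pi_0$. Choose $\pi_-<\pi_+$ strictly between the largest such value and $\pi_0$.

Call an entry of $\Theta$ \emph{of type $(i,j)$} if its mode-$1$ factor vector lies within $\delta$ of $x_i$, its factor vectors in modes $2,\ldots,K-1$ lie within $\delta$ of $(1,\ldots,1)$, and the coefficients of its mode-$K$ affine map lie within $\delta$ of those of $A_j$. By continuity, we can fix $\delta>0$ such that entries of type $(i,j)$ exceed $\pi_+$ when $S_{ij}=1$ and are below $\pi_-$ when $S_{ij}=-1$.

These conditions define $2J+K-2$ sets of indices. Each condition has positive Gaussian probability. By Hoeffding's inequality, there is $c_0>0$ such that, for large $d$, all the sets have at least $c_0d$ elements with probability at least $1-e^{-c_0d}$. We work on this event.

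Let $\rank(\tZ)\le R$. Call an entry an \emph{error} if it has some type $(i,j)$ and $\sgn\tZ\ne S_{ij}$ there. Choose one index from each of the sets, uniformly and independently. The choices determine a $J\times J$ matrix of entries of $\tZ$. It has rank at most $R$, so it contains an error. Each of its $J^2$ positions is uniformly distributed on a set of at least $(c_0d)^K$ entries. Hence there are at least $(c_0d)^K/J^2$ errors. This proves (a) with the bound $2c_0^K/J^2$.

On an entry of type $(i,j)$ we have $\phi(\Theta)=S_{ij}\in\{-1,1\}$. On such an entry, $|\hat\Theta-\phi(\Theta)|=1-S_{ij}\hat\Theta$ is the average over the levels $\pi$ of $|\sgn\hat\tZ_\pi-S_{ij}|$. Averaging the error count over the levels proves (b) with the same bound. Take $c=\min(c_0,2c_0^K/J^2)$.
\end{proof}

\section{Conclusion}

We have found the exact sign complexity of tensor index models with more factors than indices. Sign series cover precisely the links whose superlevel sets are cut out by polynomials of bounded degree, and for these links polynomial lifting is optimal. Our argument leaves two questions open. It does not treat $r\le m$ common factors, and it does not say how large the tensor must be before the full sign-rank is needed.

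\begin{thebibliography}{99}

\bibitem[Alon et~al.(2016)]{amy}
Alon, N., Moran, S., and Yehudayoff, A. (2016). Sign rank versus VC dimension. In \emph{Conference on Learning Theory}. arXiv:1503.07648.

\bibitem[Ball(1989)]{ball}
Ball, J.~M. (1989). A version of the fundamental theorem for Young measures. In \emph{PDEs and Continuum Models of Phase Transitions}, Lecture Notes in Physics 344, pages 207--215. Springer.

\bibitem[Bochnak et~al.(1998)]{bcr}
Bochnak, J., Coste, M., and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.

\bibitem[Brezis(2002)]{brezis}
Brezis, H. (2002). How to recognize constant functions. Connections with Sobolev spaces. \emph{Russian Mathematical Surveys}, 57(4):693--708.

\bibitem[Bun and Juvekar(2026)]{bj}
Bun, M. and Juvekar, M. (2026). $\mathsf{UPP}^{\mathsf{cc}}$ is not closed under intersection. arXiv:2610.37634.

\bibitem[Bun et~al.(2019)]{bmt}
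Bun, M., Mande, N.~S., and Thaler, J. (2019). Sign-rank can increase under intersection. arXiv:1903.00544.

\bibitem[Cover(1965)]{cover}
Cover, T.~M. (1965). Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Transactions on Electronic Computers}, EC-14(3):326--334.

\bibitem[Forster(2002)]{forster}
Forster, J. (2002). A linear lower bound on the unbounded error probabilistic communication complexity. \emph{Journal of Computer and System Sciences}, 65(4):612--625.

\bibitem[Frick et~al.(2026)]{fhv}
Frick, F., Hosseini, K., and Vasileuski, A. (2026). A $\mathbb{Z}_2$-topological framework for sign-rank lower bounds. arXiv:2604.01510.

\bibitem[Ganti et~al.(2015)]{ganti}
Ganti, R., Balzano, L., and Willett, R. (2015). Matrix completion under monotonic single index models. arXiv:1512.08787.

\bibitem[Golse et~al.(1988)]{glps}
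Golse, F., Lions, P.-L., Perthame, B., and Sentis, R. (1988). Regularity of the moments of the solution of a transport equation. \emph{Journal of Functional Analysis}, 76(1):110--125.

\bibitem[Hatami et~al.(2022)]{hhptz}
Hatami, H., Hatami, P., Pires, W., Tao, R., and Zhao, R. (2022). Lower bound methods for sign-rank and their limitations. In \emph{APPROX/RANDOM 2022}.

\bibitem[Kagan et~al.(1973)]{klr}
Kagan, A.~M., Linnik, Yu.~V., and Rao, C.~R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

\bibitem[Lee and Wang(2021)]{lw}
Lee, C. and Wang, M. (2021). Beyond the signs: Nonparametric tensor completion via sign series. arXiv:2102.00384.

\bibitem[Minsky and Papert(1969)]{mp}
Minsky, M. and Papert, S. (1969). \emph{Perceptrons}. MIT Press.

\bibitem[Razborov and Sherstov(2010)]{rs}
Razborov, A.~A. and Sherstov, A.~A. (2010). The sign-rank of $\mathrm{AC}^0$. \emph{SIAM Journal on Computing}, 39(5):1833--1855.

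\end{thebibliography}

\end{document}
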